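# Stability Analysis and the Sharp Price of Robust Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

During adversarial training, robust test accuracy rises and then falls, while robust training accuracy keeps improving. Existing stability bounds allow this behavior, but they neither show that it occurs for a classifier nor determine its size. We do both for kernel models, including infinitely wide deep networks in the lazy regime, trained by gradient flow with exact attacks on high-dimensional data. Our tool is a leave-one-out stability bound with a sharp constant. It shows that long adversarial training optimizes a different population objective: the cost of repairing the model on the perturbation set of a fresh example. The resulting damage is governed by the capacity $C$ of the perturbation set, which is about $e^{\epsilon^2/\sigma^2}$ for a Gaussian kernel of bandwidth $\sigma$. Let $\mathrm{OPT}$ be the optimal robust error. Early-stopped training loses a test mass of at most $\mathrm{OPT}$ relative to an optimal classifier. Long training loses at most $C\cdot\mathrm{OPT}$, and the constant $C$ is sharp. This holds for sample sizes of any fixed polynomial order in the dimension, up to an explicit error that vanishes for localized kernels. In particular, robust test accuracy can rise above $99\%$ and then fall below $1\%$ on noise-free data, although the final clean accuracy exceeds $99\%$ and standard training does not overfit.

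## 1 Introduction

Large models often fit their training data without harm to test accuracy. Adversarial training (Madry et al., 2018) is a prominent exception. After some time, further training improves robust accuracy on the training set and lowers it on the test set. Rice et al. (2020) named this *robust overfitting*.

Xiao et al. (2022) approached the phenomenon through uniform stability. For convex $L$-Lipschitz losses and $T$ steps of size $\alpha$, they bounded the generalization gap by $L(\eta+2L/n)\alpha T$, where $\eta$ is proportional to the attack radius $\epsilon$. The bound suggests that adversarial training has an extra error which grows with $\epsilon$, appears with training time, and survives as the sample size $n$ grows.

An increasing upper bound does not establish this picture. Their lower bound does not establish it either, because it concerns the distance between parameters and not the test error. Three questions remain. Does adversarial training find a robust classifier and then lose it, even with abundant data? Why is standard training spared? How much can be lost?

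We answer these questions for models with a dot-product kernel $k$, normalized by $k(1)=1$. Raising the output by one at a single input costs squared norm $1$. Raising it on a whole high-dimensional perturbation ball costs
$$C=1/k(\cos^2\epsilon).$$
The robust error charges an example equally whether the model fails at one point of its ball or on all of it. A model that memorizes pays up to $C$ times more for the second kind of failure. It is therefore willing to make many common examples slightly vulnerable in order to help a few atypical ones. The common examples in the training set are then repaired by memorization. Those in the test set are not.

Up to error terms specified later, the robust test error at training time $t$ satisfies
$$
\operatorname{err}(\theta_t)\le
\begin{cases}
\mathrm{OPT}+\mathrm{OPT}, & 1\ll t\ll n,\\[2pt]
\mathrm{OPT}+\underbrace{C\cdot\mathrm{OPT}}_{\text{price of overfitting}}, & t\gg n .
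\end{cases}\tag{1.1}
$$
Our contributions are the following.

- **The implicit objective.** We identify the population loss that long adversarial training optimizes (Theorem 5.1). For $\epsilon=0$, the same theorem shows that standard training overfits benignly.
- **The sharp price.** We prove (1.1), and show that $C$ cannot be decreased for any sufficiently localized kernel (Theorems 5.2, 5.3 and 6.1).
- **Rise and fall.** Robust accuracy can go from almost $1$ to almost $0$, both for Gaussian kernels and for deep ReLU tangent kernels (Corollary 6.1). Weight averaging does not prevent this (Theorem 6.2).
- **Technique.** We bound the leave-one-out stability of a nonsmooth flow at arbitrarily late times, with asymptotically optimal constant (Lemma 4.3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 develops the stability tools. Section 5 analyzes long training, and Section 6 treats early stopping and averaging. All proofs are in Appendix A.

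## 2 Related Work

**Adversarial Generalization.** Robustness can require more data for particular distributions (Schmidt et al., 2018). Suitable improper learners nevertheless attain the usual VC rates (Montasser, 2026; Hanneke and Shaeiri, 2026). Shi et al. (2024) construct overfitted networks with good robust error. Our subject is the classifier that adversarial training actually selects.

**Robust Overfitting.** Donhauser et al. (2021) show that regularization can improve on robust interpolation in linear models with $d$ proportional to $n$. Chen et al. (2022) give conditions under which linear adversarial training overfits benignly, and Hassani and Javanmard (2024) analyze random feature regression. Two works are closest in aim. Li and Li (2023) prove clean generalization together with a large robust gap for a convolutional network on patch data. Fu and Wang (2024) show that long adversarial training of wide networks degenerates to standard training. They use the squared loss and replace the norm-constrained attack by an ascent flow. We keep the exact constrained attack, prove both the rise and the fall, and determine the worst-case size of the fall. To our knowledge, no such sharp law was known.

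**Uniform Stability.** The stability analysis of gradient methods (Bousquet and Elisseeff, 2002; Hardt et al., 2016) was extended to nonsmooth losses by Bassily et al. (2020). It was applied to adversarial training by Xing et al. (2021) and Xiao et al. (2022, 2024). Risk lower bounds are known for specially designed nonsmooth convex losses (Amir et al., 2021; Vansover-Hager et al., 2025). Their overfitting term is $\alpha\sqrt T$, which vanishes in the gradient flow limit studied here.

**Benign Overfitting.** Viewing an interpolator as a simple predictor plus local spikes is standard (Bartlett et al., 2021). Shamir (2022) showed that high-dimensional max-margin classifiers implicitly minimize a squared hinge risk; see also Zhou et al. (2022). Our case $\epsilon=0$ is of this type. Bounding leave-one-out changes by the coefficient of the deleted example is classical for kernel methods (Zhang, 2003). We build on both ideas.

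## 3 Preliminaries

**Data.** Fix $m$ and a distribution $P$ of pairs $(s,y)\in\mathbb R^m\times\{\pm1\}$ with $\|s\|\le1/8$. Regard $\mathbb R^m$ as a subspace of $\mathbb R^d$. Let $u$ be an independent, uniformly random unit vector orthogonal to this subspace. An example is $z=(x,y)$, where
$$x=x(s,u):=s+\sqrt{1-\|s\|^2}\,u .$$
We call $s$ the signal and $u$ the nuisance direction. The training set $S$ has $n$ independent examples. For $0\le\epsilon\le1/32$, the adversary may choose any point of
$$B(x)=\{x'\in\mathbb S^{d-1}:\langle x,x'\rangle\ge\cos\epsilon\}.$$

**Model.** Let $k(\xi)=\sum_{j\ge0}k_j\xi^j$, with all $k_j>0$ and $k(1)=1$. For $\|x\|\le1$ put
$$\psi(x)=\big(\sqrt{k_j}\,x^{\otimes j}\big)_{j\ge0}\in\mathcal H:=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes j}.$$
Then $\langle\psi(x),\psi(x')\rangle=k(\langle x,x'\rangle)$. The model is $f_\theta(x)=\langle\theta,\psi(x)\rangle$, and we often write $\theta$ for $f_\theta$. The robust margin and robust error of a continuous $f$ are
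$$M(f,z)=\min_{x'\in B(x)}yf(x'),\qquad \operatorname{err}(f)=\Pr[M(f,z)\le0].$$
For a trained model, probabilities include the randomness of $S$.

A *signal function* is a continuous function of the first $m$ coordinates. Its margin depends only on $(s,y)$. Let $\mathrm{OPT}$ be the infimum of $\operatorname{err}$ over signal functions. No continuous $f$ does better, as one sees by restricting $f$ to each fixed $u$. Every polynomial $g$ in $s$ equals $f_{\theta_g}$ for some $\theta_g$ whose norm does not depend on $d$.

**Algorithm.** We use the adversarial exponential loss
$$h(\theta,z)=\max_{x'\in B(x)}e^{-yf_\theta(x')}=e^{-M(\theta,z)}.$$
Adversarial training is the flow
$$\dot\theta_t\in-\partial R_S(\theta_t),\qquad\theta_0=0,\qquad R_S(\theta)=\frac1n\sum_{i=1}^nh(\theta,z_i).$$
For a continuous convex $R$ on a Hilbert space, this flow has a unique Lipschitz solution (Brezis, 1973). It satisfies, for almost every $t$ and for every $v$ and $t>0$ respectively,
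$$\frac{d}{dt}R(\theta_t)=-\|\dot\theta_t\|^2,\qquad R(\theta_t)\le R(v)+\frac{\|v\|^2}{2t}.\tag{3.1}$$

**Asymptotics.** Fix an integer $A\ge1$. We let $n\to\infty$ with $n\le d^A$, keeping $P$, $k$ and $\epsilon$ fixed. The time $t=t(n)$ is **early** if $t\to\infty$ and $t/n\to0$. It is **late** if $t/n\to\infty$. Define
$$C=\frac1{k(\cos^2\epsilon)},\qquad\chi=2\cdot4^{8A}\,k(1/2).$$
The number $\chi$ measures the interaction between distant inputs. We assume $C^2\chi\le1/4$ throughout. Constants in $O(\cdot)$ are absolute.

Two families of kernels allow any value $C>1$ together with arbitrarily small $\chi$.

1. *Gaussian kernels.* Here $k(\xi)=e^{(\xi-1)/\sigma^2}$, so $C=e^{\sin^2\epsilon/\sigma^2}$ and $k(1/2)=e^{-1/(2\sigma^2)}$.
2. *Deep ReLU tangent kernels.* Take a fully connected network with a trainable output bias. Shift and scale the ReLU to have Gaussian mean zero and variance one, as in Agarwal et al. (2021). Its normalized neural tangent kernel (Jacot et al., 2018) qualifies at large depth; see Appendix A.10.

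## 4 Stability of Adversarial Training

### 4.1 Basic Properties of the Repair Loss

**Definition 4.1.** The *repair distance* of a continuous $f$ at $z$ is
$$\rho(f,z)=\min\{\|\phi\|:\ \phi\in\mathcal H,\ M(f+f_\phi,z)\ge1\}.$$
The *repair loss* is $\mathcal L(f,z)=H(\rho(f,z))$, where
$$H(a)=\max_{0\le b\le2\sqrt C}(2ab-b^2).$$

The function $H$ is convex, nondecreasing and $4\sqrt C$-Lipschitz. It equals $a^2$ on $[0,2\sqrt C]$.

A *local vector* for $z$ is a vector $\phi=y\int\psi\,d\nu$, where $\nu$ is a finite nonnegative measure on $B(x)$. Its *mass* is the total mass $|\nu|$.

**Lemma 4.1.** *The following properties hold.*

1. *(Capacity.) Every local vector satisfies $\|\phi\|\le|\nu|\le\sqrt C\|\phi\|$. The minimum defining $\rho$ is attained at a local vector.*
2. *(Margin.) We have $(1-M(f,z))_+\le\rho(f,z)\le\sqrt C\,(1-M(f,z))_+$. Moreover, $\rho$ is $\sqrt C$-Lipschitz in $f$ for the supremum norm.*
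3. *(Spread failures.) For every probability measure $\nu$ on $B(x)$,*
$$\rho(f,z)\ge\frac{\int(1-yf)\,d\nu}{\|\int\psi\,d\nu\|}.$$
4. *(Concentrated failures.) Suppose $M(f,z)\ge1-D$ with $D\ge0$. Suppose also that $\{x'\in B(x):yf(x')<1\}$ is covered by $N_0$ caps of angle $\omega<\pi/2$ with centers in $B(x)$. Then $\rho(f,z)^2\le N_0^2D^2/k(\cos^2\omega)$.*

In particular, $\mathcal L=\rho^2$ for functions bounded by $1$.

### 4.2 Memorization and Leave-One-Out Stability

Add a test example to $S$, giving $N=n+1$ examples. Let $\mathcal I$ be the event that $|\langle u_i,u_l\rangle|\le d^{-1/3}$ for all $i\ne l$. It depends only on the nuisance directions. Concentration on the sphere and a union bound give $\Pr(\mathcal I)\to1$.

On this event, different examples can be repaired almost independently.

**Lemma 4.2.** *Let $d$ be large and let $\mathcal I$ hold. For each $i$, let $\phi_i$ be a local vector for $z_i$ of mass at most $W$. There is $F\in\mathcal H$ such that*
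$$|f_F-f_{\phi_i}|\le\chi W\ \text{ on }B(x_i)\text{ for all }i,\qquad\|F\|^2\le\sum_i\|\phi_i\|^2+\chi W^2N.$$

Let $\theta^+$ be the flow of $R^+=\frac1n\sum_{i=1}^Nh(\cdot,z_i)$. Let $\theta^{(i)}$ be the flow with the $i$th term deleted. Thus $\theta^{(i)}$ is adversarial training on $n$ examples, and $z_i$ is a test example for it. Put
$$\lambda=\log(1+t/n),\qquad\mu_i=\frac1{n\lambda}\int_0^th(\theta^+_\tau,z_i)\,d\tau,\qquad Z=\sum_{i=1}^N\mu_i .$$

**Lemma 4.3.** *For every $t>0$ there are numbers $a_i\ge0$ with the following properties.*

1. *(Stability.) $\|\theta^+_\tau-\theta^{(i)}_\tau\|\le\lambda a_i$ for all $\tau\le t$, and $a_i\le\mu_i\le\sqrt C\,a_i$.*
2. *(Comparison.) For every $v\in\mathcal H$, we have $\sum_i\mu_iM(v,z_i)\le\|v\|\sqrt{Z+N/\lambda}$.*
3. *(Total influence.) For large $d$, on $\mathcal I$,*
$$\sum_iH(a_i)\le(1+4C\chi)Z+N/\lambda+4C^2\chi N.$$

The usual stability argument bounds the influence of an example by its accumulated weight $\mu_i$. When the attack is spread over many points, its true influence can be $\sqrt C$ times smaller. Item 3 retains this difference.

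## 5 Generalization Bounds for Long Training

### 5.1 Upper Bounds

The first theorem says that the late model competes with every signal function in the repair loss. Dividing by $\lambda$ does not change its predictions.

**Theorem 5.1.** *At late times, the robust training error tends to zero in probability. For every signal function $g$ with $|g|\le1$,*
$$\mathbb E\big[\mathbf 1_{\mathcal I}\,\mathcal L(\theta_t/\lambda,z)\big]\le\mathbb E\,\mathcal L(g,z)+O(C^2\chi)+o(1).$$

For $\epsilon=0$, the repair loss is the modified Huber loss, which is calibrated for classification (Zhang, 2004).

**Corollary 5.1 (Standard training).** *Let $\epsilon=0$. At late times, the test error of $\operatorname{sign}f_{\theta_t}$ exceeds the Bayes error by at most $O(\sqrt\chi)+o(1)$.*

For $\epsilon>0$, the mismatch between the repair loss and the robust error has the following price.

**Theorem 5.2.** *At late times, every signal function $g$ satisfies*
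$$\Pr\big[M(g,z)>0,\ M(\theta_t,z)\le0\big]\le C\cdot\operatorname{err}(g)+O(C^2\chi)+o(1).$$
*In particular, $\operatorname{err}(\theta_t)\le(1+C)\,\mathrm{OPT}+O(C^2\chi)+o(1)$.*

### 5.2 Lower Bounds

**Theorem 5.3 (Lower bound).** *Let $0<p<q<Cp$ and $p+q\le1$. Put $\gamma=(Cp-q)/(Cp+q)$. For every $\delta>0$, there is a finitely supported $P$ with noise-free labels and the following properties. The function $g\equiv1$ attains $\mathrm{OPT}=p$, and at late times*
$$\Pr\big[M(g,z)>0,\ M(\theta_t,z)<0\big]\ge q-\delta-O(C^2\chi/\gamma^2)-o(1).$$
*The clean test error is at most $(4+\delta+O(C^2\chi))/\sqrt C+o(1)$.*

Letting $\chi\to0$ and then $q\to Cp$ shows that the constant in Theorem 5.2 is sharp.

For Gaussian kernels, no special geometry is needed. Long training protects every cluster, however rare, at the expense of its neighbors.

**Theorem 5.4.** *Let $\bar P$ be any finitely supported distribution on $\mathbb R^m\times\{\pm1\}$. Suppose that the least distance between oppositely labeled atoms is $r\in(0,2)$. Let $V$ be the set of atoms at distance less than $1+r/2$ from an oppositely labeled atom. Obtain $P$ by multiplying the signals by $\epsilon$, and use the Gaussian kernel with $\sigma^2=\epsilon^2/\Lambda$.*

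*Fix $\delta>0$. If $\Lambda$ is sufficiently large and then $\epsilon$ is sufficiently small, at late times*
$$\operatorname{err}(\theta_t)\ge\bar P(V)-\delta-o(1),\qquad\Pr[yf_{\theta_t}(x)\le0]\le\delta+o(1).$$

### 5.3 Further Discussion on the Bounds

**Interpreting Robust Overfitting.** Fitting the training set does not force this failure. The proof of Theorem 5.1 builds a robust interpolator $\theta_g+F$ from any polynomial $g$ with $|g|\le1$. When $F$ is built from the training examples alone, Lemma 4.2 shows that this interpolator is within $2C\chi$ of $g$ on the test ball. Good robust interpolators therefore exist. Training favors other ones because they are cheaper to repair.

**Comparison with Existing Stability Bounds.** Table 1 compares the conclusions, which concern different model classes. Our results confirm the prediction of Xiao et al. (2022) that an $\epsilon$-dependent error persists as $n$ grows. In our setting, this error comes from a change of population objective.

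*Table 1. Overfitting terms. The first two rows also have a term $L\alpha T/n$.*

| | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| Bassily et al. (2020) | Parameter stability | $O(L\alpha\sqrt T)$ | $\Omega(L\alpha\sqrt T)$ |
| Xiao et al. (2022) | Parameter stability | $O(\eta\alpha T)$ | $\Omega(\eta\alpha\sqrt T)$ |
| This paper, as $\chi\to0$ | Robust test mass lost | $C\cdot\mathrm{OPT}$ | $\min\{C\cdot\mathrm{OPT},\,1-\mathrm{OPT}\}$ |

## 6 Excess Risk Minimization

**Early Stopping.** Stopping before the time scale $t\asymp n$ removes the dependence on $C$.

**Theorem 6.1.** *At early times, every signal function $g$ satisfies*
$$\Pr\big[M(g,z)>0,\ M(\theta_t,z)\le0\big]\le\operatorname{err}(g)+o(1).$$
*Hence $\operatorname{err}(\theta_t)\le2\,\mathrm{OPT}+o(1)$. For the distribution in Theorem 5.3, $\operatorname{err}(\theta_t)\to\mathrm{OPT}$.*

Combining the two phases gives robust overfitting along a single training run.

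**Corollary 6.1 (Rise and fall).** *For every $\delta\in(0,1)$ and every $A$, there are a Gaussian kernel, a radius $\epsilon$, and a distribution $P$ with noise-free labels such that the following statements hold for large $n$.*

1. *At early times, the robust test accuracy is at least $1-\delta$.*
2. *At late times, the robust test accuracy is at most $\delta$. The expected robust training accuracy and the clean test accuracy are both at least $1-\delta$.*
3. *At late times, standard training of the same model has test accuracy at least $1-\delta$.*

*The same conclusions hold for a sufficiently deep ReLU tangent kernel from Section 3.*

The Gaussian example has just four clusters. There are two large, distant clusters with opposite labels, and each has a rare neighboring cluster with the other label.

**Weight Averaging.** Averaging does not change the implicit objective.

**Theorem 6.2.** *The test-set conclusions of Theorems 5.1–5.4 also hold for $\bar\theta_t=\frac1t\int_0^t\theta_\tau\,d\tau$.*

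**Smoother Models.** Xiao et al. (2022) suggest smoother activations as a remedy. Theorems 5.2 and 5.3 identify the relevant quantity in our setting. It is $k(\cos^2\epsilon)$, the similarity between the features of two orthogonal, full-size perturbations of one input.

## 7 Conclusion

**Limitations and Future Work.** Our results concern fixed kernels, the exponential loss, gradient flow, and exact Euclidean attacks on the sphere. They do not cover feature learning or finite step sizes. The data have a signal of fixed dimension and independent nuisance coordinates. The sample size needed for the asymptotics depends on the kernel and can be large when $\chi$ is small. We locate the transition at $t\asymp n$, but do not describe the learning curve inside that window.

In this setting, one stability inequality accounts for both benign standard overfitting and robust overfitting. Long training optimizes the cost of repair. The capacity of the perturbation set determines how much robust accuracy this can sacrifice.

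## Appendix A Proofs of the Theorems

### A.1 Proof of Lemma 4.1

For a unit vector $c$ and $0\le\omega<\pi/2$, define
$$e_{c,\omega}=\frac{\psi(c\cos\omega)}{k(\cos^2\omega)}.$$
Its squared norm is $1/k(\cos^2\omega)$. The associated function is at least $1$ on the cap of angle $\omega$ around $c$. It is nonnegative on the hemisphere around $c$, which contains $B(x)$ whenever $c\in B(x)$.

For a local vector, $|\nu|\le\langle ye_{x,\epsilon},\phi\rangle\le\sqrt C\|\phi\|$. The triangle inequality gives $\|\phi\|\le|\nu|$.

The problem defining $\rho$ has affine constraints indexed continuously by the compact set $B(x)$. A large multiple of $ye_{x,\epsilon}$ is strictly feasible. The Lagrange multiplier for minimizing $\|\phi\|^2/2$ is therefore a finite nonnegative measure $\nu$ on $B(x)$, and the minimizer is $y\int\psi\,d\nu$. This proves item 1.

Integrating the constraints against $\nu$ and applying Cauchy–Schwarz gives item 3. A point mass gives the lower bound in item 2. Adding a multiple of $ye_{x,\epsilon}$ gives the other two claims in item 2. For item 4, use $Dy\sum_ce_{c,\omega}$, summed over the centers. ∎

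### A.2 Proof of Lemma 4.2

Put $J=8A$ and $\iota=d^{-1/3}$. Split each tensor factor as $\mathbb Ru_i\oplus u_i^\perp$. Let $\Pi_i$ be the orthogonal projection of $\mathcal H$ onto the components with at least $J$ factors in $\mathbb Ru_i$. We take
$$F=\sum_i\Pi_i\phi_i.$$

Write $x'\in B(x_i)$ as $x'=au_i+v$ with $v\perp u_i$. Then $\|v\|\le1/8+\epsilon<1/6$, and
$$\|(I-\Pi_i)\psi(x')\|^2=\sum_jk_j\sum_{b<J}\binom jb a^{2b}\|v\|^{2(j-b)}\le4^Jk\big(a^2/4+\|v\|^2\big)\le4^Jk(1/2).$$
Apply this to both arguments of $\langle(I-\Pi_i)\psi(x'),(I-\Pi_i)\psi(x'')\rangle$. It follows that
$$|f_{\phi_i}-f_{\Pi_i\phi_i}|\le W4^Jk(1/2)\quad\text{on }B(x_i).\tag{A.1}$$

Next fix $x''=a'u_l+w\in B(x_l)$, where $w\perp u_l$. We have $w=s_l+w_0$ with $\|w_0\|\le\epsilon$. For $i\ne l$ put
$$E_i=|\langle u_i,u_l\rangle|+|\langle u_i,w_0\rangle|.$$
This is at most $1/8$ for large $d$.

Expand either $\langle\Pi_i\psi(x'),\psi(x'')\rangle$ or $\langle\Pi_i\psi(x'),\Pi_l\psi(x'')\rangle$ in tensor monomials, and take absolute values. Each factor $au_i$ contributes at most $E_i$. Each factor $v$ contributes at most $|\langle v,u_l\rangle|+|\langle v,w\rangle|\le1/3$. Both inner products are thus bounded in absolute value by
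$$\sum_jk_j\sum_{b\ge J}\binom jbE_i^b\,3^{-(j-b)}\le(8E_i)^Jk(1/8+1/3)\le(8E_i)^Jk(1/2).\tag{A.2}$$

The Gram matrix of the tensors $u_i^{\otimes J/2}$ has norm at most $1+N\iota^{J/2}\le2$ for large $d$. Hence $\sum_i\langle u_i,w_0\rangle^J\le2\epsilon^J$, and
$$\sum_{i\ne l}(8E_i)^J\le\frac{16^J}2\big(N\iota^J+2\epsilon^J\big)\le o(1)+2^{-J}\le1 .$$
The bound (A.2) does not depend on $x'$. Integrating it gives
$$\sum_{i\ne l}|f_{\Pi_i\phi_i}(x'')|\le Wk(1/2),\qquad\sum_{i\ne l}|\langle\Pi_i\phi_i,\Pi_l\phi_l\rangle|\le W^2k(1/2).$$
Together with (A.1) and $\|\Pi_i\phi_i\|\le\|\phi_i\|$, these prove both claims. ∎

### A.3 Proof of Lemma 4.3

The subdifferential rules for sums and compact maxima give
$$\dot\theta^+_\tau=\sum_i\phi_i(\tau),\qquad\phi_i(\tau)\in-\tfrac1n\partial h(\theta_\tau^+,z_i),$$
for almost every $\tau$. Here $\phi_i(\tau)$ is a local vector of mass $h(\theta^+_\tau,z_i)/n$. Choose these vectors measurably, and set
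$$a_i=\frac1\lambda\int_0^t\|\phi_i(\tau)\|\,d\tau.$$

**Item 1.** The subdifferential of the loss shared by the two flows is monotone. Therefore
$$\frac12\frac d{d\tau}\|\theta^+_\tau-\theta^{(i)}_\tau\|^2\le\langle\phi_i(\tau),\theta^+_\tau-\theta^{(i)}_\tau\rangle.$$
Integration gives the distance bound. Lemma 4.1(1) gives the comparison between $a_i$ and $\mu_i$.

**Item 2.** By (3.1) and integration by parts,
$$\int_0^t(\tau+n)\|\dot\theta^+_\tau\|^2d\tau\le nR^+(0)+\int_0^tR^+(\theta^+_\tau)\,d\tau=N+\lambda Z.$$
Since $\int_0^t(\tau+n)^{-1}d\tau=\lambda$, Cauchy–Schwarz bounds the length of the path:
$$\frac1\lambda\int_0^t\|\dot\theta^+_\tau\|\,d\tau\le\sqrt{Z+N/\lambda}.\tag{A.3}$$
Also, $\langle\phi_i(\tau),v\rangle$ is at least $M(v,z_i)$ times the mass of $\phi_i(\tau)$. Hence $\sum_i\mu_iM(v,z_i)\le\langle\theta^+_t,v\rangle/\lambda$. Item 2 now follows from (A.3).

**Item 3.** Put
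$$b_i=\min\{a_i,2\sqrt C\},\qquad D^2=\sum_ib_i^2+4C^2\chi N.$$
At each time $\tau$, rescale the nonzero vector $\phi_i(\tau)$ to have norm $b_i$. Its mass is then at most $2C$. Lemma 4.2 supplies $F_\tau$ with $\|F_\tau\|\le D$ and
$$\langle\dot\theta^+_\tau,F_\tau\rangle\ge\sum_ib_i\|\phi_i(\tau)\|-2C\chi R^+(\theta^+_\tau).$$
Bound the left side by $D\|\dot\theta^+_\tau\|$, integrate, and use (A.3). This gives
$$2\sum_ia_ib_i\le2D\sqrt{Z+N/\lambda}+4C\chi Z\le D^2+Z+N/\lambda+4C\chi Z.$$
Subtract $\sum_ib_i^2$ and use $H(a_i)=2a_ib_i-b_i^2$. ∎

### A.4 Proof of Theorem 5.1 and Corollary 5.1

By Lemma 4.1(2) and uniform approximation, we may assume that $g$ is a polynomial with $|g|\le1$. Work on $\mathcal I$.

The optimal repair of $g$ at $z_i$ is a local vector of norm at most $2\sqrt C$ and mass at most $2C$. Apply Lemma 4.2 to these repairs, and put
$$v=\frac{\theta_g+F}{1-2C\chi}.$$
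Then $M(v,z_i)\ge1$ for every $i$. Lemma 4.3(2) gives $Z^2\le\|v\|^2(Z+N/\lambda)$, and hence $Z\le\|v\|^2+N/\lambda$. Now $\|\theta_g\|$ is fixed, $\mathcal L(g,z_i)\le4C$, and $\lambda\to\infty$. Consequently,
$$\frac ZN\le\frac1N\sum_i\mathcal L(g,z_i)+O(C^2\chi)+o(1).\tag{A.4}$$
In particular, $Z=O(CN)$. Lemma 4.3(3) then gives
$$\frac1N\sum_iH(a_i)\le\frac ZN+O(C^2\chi)+o(1).\tag{A.5}$$

The training loss is nonincreasing, so
$$R^+(\theta^+_t)\le\lambda Z/t=O(C\lambda e^{-\lambda}).$$
The same argument with $n$ examples shows that $R_S(\theta_t)\to0$ on an event of probability tending to one. This proves the claim about the training error.

Let $r_i=(1-M(\theta^+_t,z_i)/\lambda)_+$. By $\xi_+\le\log(1+e^\xi)$ and Jensen's inequality,
$$\frac1N\sum_ir_i\le\frac1\lambda\log\big(1+e^\lambda R^+(\theta^+_t)\big)=o(1).\tag{A.6}$$
To repair $\theta^{(i)}_t/\lambda$ at $z_i$, first move to $\theta^+_t/\lambda$ and then repair that vector. This gives $\rho(\theta^{(i)}_t/\lambda,z_i)\le a_i+\sqrt C\,r_i$. Therefore
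$$\mathcal L(\theta^{(i)}_t/\lambda,z_i)\le H(a_i)+4Cr_i.\tag{A.7}$$
Average (A.7), use (A.4)–(A.6), and take expectations. The event $\mathcal I$ is symmetric in the examples, so exchangeability proves the theorem.

For the corollary, we have $C=1$ and $\rho=(1-yf)_+$. Let $b(s)=\mathbb E[y\mid s]$. The conditional loss of a prediction $\xi$ is convex in $\xi$ and minimized at $b(s)$. On $[-1,1]$ it equals $1-b(s)^2+(\xi-b(s))^2$. Its excess is therefore at least $b(s)^2$ whenever $\xi b(s)\le0$.

Approximate $b$ in $L^2(P)$ by signal functions bounded by $1$. Since $\mathcal I$ is independent of the test pair $(s,y)$, the theorem yields
$$\mathbb E\big[b(s)^2\,\mathbf 1\{b(s)f_{\theta_t}(x)\le0\}\big]\le O(\chi)+o(1).$$
The excess classification error is at most the same expectation with $|b(s)|$ in place of $b(s)^2$. Cauchy–Schwarz finishes the proof. ∎

### A.5 Proof of Theorem 5.2

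Fix $\zeta\in(0,1)$. Scale $g$ by a large constant, clip it to $[-1,1]$, and approximate uniformly. This gives a polynomial $g_1$ with $|g_1|\le1$ and a set $G\subseteq\{M(g,z)>0\}$ such that
$$M(g_1,z)\ge1-\zeta\ \text{ on }G,\qquad\Pr(G^c)\le\operatorname{err}(g)+\zeta.$$

Work on $\mathcal I$, where $Z=O(CN)$. Lemma 4.3(2) with $v=\theta_{g_1}$ gives
$$(1-\zeta)Z-2\sum_{z_i\notin G}\mu_i\le o(N).$$
The definition of $H$ gives $2\mu_i\le2\sqrt C\,a_i\le H(a_i)+C$. Thus
$$Z\le\sum_{z_i\notin G}\big(H(a_i)+C\big)+O(\zeta CN)+o(N).$$
Substitute this into (A.5). The terms $H(a_i)$ outside $G$ cancel, leaving
$$\frac1N\sum_{z_i\in G}H(a_i)\le\frac CN\,\#\{i:z_i\notin G\}+O(C^2\chi+\zeta C)+o(1).$$
A robust error has repair loss at least $1$. By (A.6), (A.7) and exchangeability,
$$\Pr[z\in G,\ M(\theta_t,z)\le0]\le C\Pr(G^c)+O(C^2\chi+\zeta C)+o(1).$$
Let $\zeta\to0$ after $n\to\infty$. ∎

### A.6 From Repair Loss to Predictions

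Fix signals $s,s'$ of norm at most $1/4$ such that $x(s',u)\in B(x(s,u))$. Put $c=\sqrt{1-\|s\|^2}$ and $c'=\sqrt{1-\|s'\|^2}$. Define
$$w=\frac{\cos\epsilon-\langle s,s'\rangle}{cc'}\in(0,1],\qquad\kappa(s,s')=k\big(1-c'^2(1-w^2)\big).$$

**Lemma A.1.** *Let $f$ be a continuous function determined by $S$, and fix a label $y$. If $Q=\mathbb E[\mathbf 1_{\mathcal I}\mathcal L(f,(x(s,u),y))]$ stays bounded, then*
$$\Pr[yf(x(s',u))\le0]\le\kappa(s,s')\,Q+o(1).$$
*Moreover, $\kappa(s,s)\le C^{-1/2}$.*

**Proof.** Given $u$, draw a nuisance direction $u'$ uniformly subject to $\langle u,u'\rangle=w$. Let $\nu_u$ be the law of $x(s',u')$. It is supported on $B(x(s,u))$.

Two independent draws of $u'$ have inner product tending to $w^2$ in probability. Writing $\kappa=\kappa(s,s')$, we obtain
$$e_d:=\iint|k(\langle x',x''\rangle)-\kappa|\,d\nu_u\,d\nu_u\to0.$$
The number $e_d$ does not depend on $u$. Lemma 4.1(1) also shows that $\kappa\ge1/C$.

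Let $\pi=\nu_u(yf\le0)$. The marginal law of $u'$ is uniform, so $\mathbb E\pi$ is the probability in the statement.

Suppose $\pi\ge\zeta>0$, and condition $\nu_u$ on $\{yf\le0\}$. The mean feature vector of this conditional measure has squared norm at most $\kappa+e_d/\zeta^2$. Lemma 4.1(3) gives $\mathcal L\ge(\kappa+e_d/\zeta^2)^{-1}$; this value is at most $C$, so it lies in the quadratic range of $H$. Markov's inequality now gives
$$\mathbb E\pi\le\zeta+\Pr(\mathcal I^c)+(\kappa+e_d/\zeta^2)Q.$$
Let $\zeta\to0$ after $n\to\infty$.

Finally, for $s'=s$ we have $c^2(1-w^2)\ge c^2(1-w)=1-\cos\epsilon$. Hence $\kappa(s,s)\le k(\cos\epsilon)\le\sqrt{k(\cos^2\epsilon)}$, by Cauchy–Schwarz. ∎

### A.7 Proof of Theorem 5.3

**The distribution.** Take $m\ge C$ large and $r\in(\epsilon,2\epsilon)$ close to $2\epsilon$. With $e_1,\dots,e_m$ the standard basis, use the following atoms:

- a *center* $(0,-1)$ of mass $p$;
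- *neighbors* $(e_j\sin r,+1)$ of mass $q/m$ each;
- a *distant atom* $(e_1\sin3\epsilon,+1)$ of mass $1-p-q$.

For fixed $u$, the point
$$c_j=e_j\sin\epsilon+u\cos\epsilon$$
belongs to the balls of both the center and the $j$th neighbor. Every classifier therefore fails either at the center or at all the neighbors. Thus $\mathrm{OPT}=p$, attained by $g\equiv1$.

Define
$$\Phi=pC(1-\gamma)^2+q(1+\gamma)^2.$$
The choice of $\gamma$ gives $pC(1-\gamma)=q(1+\gamma)$ and $\Phi\le4q$.

**A comparator.** For small $\zeta>0$, let $g_0$ be a signal function with values in $[-\gamma,1]$. Let it equal $-\gamma$ for $\|s\|\le\sin\epsilon$, and equal $1$ for $\|s\|\ge\sin\epsilon+\zeta$. Its repair loss is at most $C(1-\gamma)^2$ at the center and is zero at the distant atom.

Let $x_j=e_j\sin r+u\cos r$. We have the identity
$$c_j\cos r=x_j\cos\epsilon-e_j\sin(r-\epsilon).$$
If $x'\in B(x_j)$ and $g_0(x')<1$, it follows that
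$$\langle x',c_j\rangle\ge\frac{\cos^2\epsilon-\sin(r-\epsilon)(\sin\epsilon+\zeta)}{\cos r}.$$
The right side tends to $1$ as $r\to2\epsilon$ and $\zeta\to0$. For any $\beta>0$, Lemma 4.1(4) therefore lets us choose $r$ and $\zeta$, independently of $m$ and $d$, so that
$$\mathbb E\,\mathcal L(g_0,z)\le\Phi+\beta.\tag{A.8}$$

**Near-optimal repair loss forces errors.** Fix $f$ and $u$. Put $\xi_j=f(c_j)$, and let $\bar\xi$ be their average. For $i\ne j$ we have $\langle c_i,c_j\rangle=\cos^2\epsilon$. Hence
$$v:=\Big\|\frac1m\sum_j\psi(c_j)\Big\|^2\le\frac1C+\frac1m.$$
By Lemma 4.1(3), the repair distance at the center is at least $(1+\bar\xi)/\sqrt v$. Use $b=C(1-\gamma)\sqrt v\le2\sqrt C$ in the definition of $H$. The loss at the center is then at least
$$C(1-\gamma)^2+2C(1-\gamma)(\bar\xi+\gamma)-C^2/m.$$

At the $j$th neighbor, the loss is at least $H((1-\xi_j)_+)$. This is a convex function of $\xi_j$ and equals $(1-\xi_j)^2$ on $[-1,1]$. Comparing it with its tangent at $-\gamma$ gives the lower bound
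$$(1+\gamma)^2-2(1+\gamma)(\xi_j+\gamma)+\gamma^2\,\mathbf 1\{\xi_j\ge0\}.$$

The linear terms cancel when we average over the atoms. For fixed $f$ and $u$, the repair risk is thus at least
$$\Phi-\frac{C^2}m+\frac{q\gamma^2}m\,\#\{j:\xi_j\ge0\}.$$
Take $f=\theta_t/\lambda$. The event $\mathcal I$ does not depend on which atom supplies the test signal. Theorem 5.1 and (A.8) therefore give
$$\frac qm\sum_j\Pr[\xi_j\ge0]\le\frac{\beta+C^2/m+O(C^2\chi)}{\gamma^2}+o(1).$$
Choose $\beta+C^2/m\le\delta\gamma^2$. If $\xi_j<0$, then $c_j$ is a successful attack on the $j$th neighbor. This proves the robust error bound.

For the clean error, apply Lemma A.1 with $s'=s$ at each atom. Then average over the atoms and use Theorem 5.1 and (A.8). ∎

### A.8 Proof of Theorem 5.4

Measure signal distances in units of $\epsilon$. Choose $0<b<b_1<b_2<r/2$ such that every atom of $V$ is at distance less than $1+b$ from an oppositely labeled atom. Choose a signal function $g$ with $|g|\le1$ that equals the label of each atom on the ball of radius $b_2$ around it.

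Fix $N_0$ unit vectors in $\mathbb R^m$ such that every unit vector has inner product at least $b_1/b_2$ with one of them. The number $N_0$ does not depend on $\Lambda$ or $\epsilon$.

Let $x'=x+\epsilon w\in B(x)$ satisfy $yg(x')<1$. Then $\|w\|\le1$, and the signal part of $w$ has norm greater than $b_2$. Some chosen vector $v$ therefore satisfies $\langle w,v\rangle\ge b_1$, which gives
$$\|w-b_1v\|^2\le1-b_1^2.$$
Normalizing $x+\epsilon b_1v$ changes it by a quantity of order $\epsilon^2$. Thus $\{x'\in B(x):yg(x')<1\}$ is covered by $N_0$ caps with centers in $B(x)$. Their angles, divided by $\epsilon$, tend to $\sqrt{1-b_1^2}$ as $\epsilon\to0$. Lemma 4.1(4) gives, uniformly in $d$,
$$\limsup_{\epsilon\to0}\ \mathbb E\,\mathcal L(g,z)\le4N_0^2e^{\Lambda(1-b_1^2)}.$$
For fixed $\Lambda$, we also have $C\to e^\Lambda$ and $C^2\chi\to0$ as $\epsilon\to0$.

Let $(s,y)$ be an atom, and let $s'$ be a fixed rescaled signal at distance $b'\le b$ from $s$. A Taylor expansion in the definition of $\kappa$ gives
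$$\kappa(s,s')\to e^{-\Lambda(1-b'^2)}\qquad(\epsilon\to0).$$
Let $p_{\min}$ be the least mass of an atom. Theorem 5.1 and Lemma A.1 yield
$$\limsup_{\epsilon\to0}\ \limsup_{n\to\infty}\ \Pr[yf_{\theta_t}(x(s',u))\le0]\le\frac{4N_0^2}{p_{\min}}\,e^{-\Lambda(b_1^2-b^2)}.\tag{A.9}$$
The right side is smaller than $\delta$ for large $\Lambda$.

Taking $s'=s$ proves the clean error bound. For an atom in $V$, choose $s'$ at distance less than $1$ from it and at distance at most $b$ from an oppositely labeled atom. For small $\epsilon$, the point $x(s',u)$ is an admissible attack. By (A.9), applied to the oppositely labeled atom, it succeeds with probability at least $1-\delta-o(1)$. ∎

### A.9 Proof of Theorem 6.1

Write $R(f)=\mathbb E_z\,e^{-M(f,z)}$, and let $R^*$ be its infimum over signal functions. Restriction to each fixed $u$ shows that $R(f)\ge R^*$ for every continuous $f$.

**Near-optimal risk.** Fix $K>1$. The truncated loss $\min\{h,K\}$ is $K$-Lipschitz in $\theta$. Lemma 4.3(1) gives
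$$\sum_i\|\theta^+_t-\theta^{(i)}_t\|\le\lambda Z\le tR^+(0)\le2t.$$
By exchangeability and (3.1), every polynomial $g_0$ satisfies
$$\mathbb E\min\{h(\theta_t,z),K\}\le R(g_0)+\frac{\|\theta_{g_0}\|^2}{2t}+\frac{2Kt}N.$$
Let $f$ be $f_{\theta_t}$ clipped to $[-\log K,\log K]$. It has the same robust errors as $f_{\theta_t}$. Its loss is at most $\min\{h,K\}+1/K$. At early times we obtain
$$\mathbb E R(f)\le R^*+1/K+o(1).\tag{A.10}$$

**From risk to error.** Fix $\zeta>0$. Scaling and clipping $g$ gives a signal function $g_1$ with $|g_1|\le1$. We may arrange that $M(g_1,z)=1$ on a set $G\subseteq\{M(g,z)>0\}$ with $\Pr(G^c)\le\operatorname{err}(g)+\zeta$.

For $0<\beta\le1$, put
$$\tilde f=f+\beta g_1e^{-|f|}.$$
Both maps $\xi\mapsto\xi\pm\beta e^{-|\xi|}$ are nondecreasing. Writing $M=M(f,z)$, the margin of $\tilde f$ is therefore $M+\beta e^{-|M|}$ on $G$, and at least $M-\beta e^{-|M|}$ outside $G$. The resulting change in loss is

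- at most $-\beta+\beta^2/2$ on $G\cap\{M\le0\}$;
- nonpositive on the rest of $G$;
- at most $\beta+\beta^2$ outside $G$.

Since $R(\tilde f)\ge R^*$, (A.10) implies
$$\Pr[z\in G,\ M\le0]\le\Pr(G^c)+\beta+\frac1{K\beta}+o(1).$$
Let $K\to\infty$, and then let $\beta,\zeta\to0$.

**The distribution of Theorem 5.3.** Consider signal functions that are nondecreasing in $\|s\|$, equal $\frac12\log(q/p)$ for $\|s\|\le\sin\epsilon$, and are arbitrarily large for $\|s\|\ge\sin2\epsilon$. They show that $R^*\le2\sqrt{pq}$.

For fixed $u$, let $M_j$ be the margin of $f$ at the $j$th neighbor, and let $M'$ be its margin at the distant atom. The shared point $c_j$ shows that the margin at the center is at most $-M_j$ for every $j$. The conditional risk is therefore at least
$$\frac1m\sum_j\big(qe^{-M_j}+pe^{M_j}\big)+(1-p-q)e^{-M'}.$$
Each term in parentheses is at least $2\sqrt{pq}$. If $M_j\le0$, it is at least $p+q>2\sqrt{pq}$. By (A.10) with $K\to\infty$, the error outside the center tends to zero. Hence $\operatorname{err}(\theta_t)\to p$. ∎

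### A.10 Proof of Corollary 6.1

**Gaussian kernels.** Take $p=\delta/4$. Let $\bar P$ put mass $(1-p)/2$ on each of $(5,+1)$ and $(-5,-1)$. Let it put mass $p/2$ on each of $(6.5,-1)$ and $(-6.5,+1)$.

For small $\epsilon$, the function $g(s)=s$ has robust error $p$. We have $r=3/2$, and all four atoms belong to $V$. Apply Theorem 5.4 with $\delta/2$, together with Theorem 5.1, Corollary 5.1 and Theorem 6.1.

**Deep ReLU kernels.** The correlation map of the normalized ReLU is
$$\Sigma(\xi)=\frac{\sqrt{1-\xi^2}+(\pi-\arccos\xi)\xi-1}{\pi-1}.$$
The tangent kernel follows the recursion of Jacot et al. (2018):
$$\Sigma_0(\xi)=\Theta_0(\xi)=\xi,\qquad\Sigma_l=\Sigma\circ\Sigma_{l-1},\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\cdot(\Sigma'\circ\Sigma_{l-1}).$$
With an output bias, the normalized kernel is $k^{(l)}=(1+\Theta_l)/(1+\Theta_l(1))$.

The power series of $\Sigma$ has positive coefficients in degree one and in every positive even degree, and no other terms. Thus $\Sigma\circ\Sigma$ has positive coefficients in every positive degree. All coefficients of $k^{(l)}$ are therefore positive for $l\ge2$.

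The function $\Sigma$ is strictly convex on $[0,1]$ and fixes both endpoints. Hence $\Sigma_l(\xi)\to0$ for $0\le\xi<1$. Since $\Sigma'(0)=\pi/(2\pi-2)<1$, we also have $\Theta_l(\xi)\to0$. On the other hand, $\Theta_l(1)\ge l+1$. Thus $k^{(l)}(\xi)\to0$ on $[0,1)$.

Given $C>1$, for large $l$ we may therefore choose $\epsilon$ with $k^{(l)}(\cos^2\epsilon)=1/C$. Both $\epsilon$ and $\chi$ tend to zero with the depth.

Take $p=\delta/4$ and $q=1-p$. Choose $C$ with $Cp\ge3$ and $5/\sqrt C<\delta$, so that $\gamma\ge1/2$. Apply Theorem 5.3 with $\delta/4$, and take the depth large. The remaining claims again follow from Theorem 5.1, Corollary 5.1 and Theorem 6.1. ∎

### A.11 Proof of Theorem 6.2

The distance bound in Lemma 4.3(1) holds for all $\tau\le t$, so it also holds for the averaged paths. It remains to establish (A.6) for $\bar\theta^+_t$.

For $\tau\le t$, we have $R^+(\theta^+_\tau)\le\lambda Z/\tau$. On $\mathcal I$, it follows that $e^\lambda R^+(\theta^+_\tau)\le ct/\tau$ for some $c=O(C\lambda)$. The function $(1-M(\theta,z)/\lambda)_+$ is convex in $\theta$. Therefore
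$$\frac1N\sum_i\Big(1-\frac{M(\bar\theta^+_t,z_i)}\lambda\Big)_+\le\frac1{\lambda t}\int_0^t\log\Big(1+\frac{ct}\tau\Big)d\tau\le\frac{1+\log(1+c)}\lambda=o(1).$$
Thus (A.6) and (A.7) hold for the averaged paths. The proofs of the test-set bounds use the output only through these two inequalities, so they apply unchanged. ∎
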